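# Hypothesis Testing Against Independence When Two Error Tolerances Sum to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one transmitter serves two decision centers that test against independence, the rate-exponent region can depend on whether the type-I error tolerances satisfy $\varepsilon_1+\varepsilon_2<1$ or $\varepsilon_1+\varepsilon_2>1$. The strong converse theorems of Tian and Chen (2008) and of Cao, Zhou and Tan (2018) leave out the line $\varepsilon_1+\varepsilon_2=1$. We find the region on this line in single-letter form, for finite memoryless sources, deterministic codes, and tolerances that must be met at every large blocklength. The result covers the Gray–Wyner network and successive refinement. It also covers the two-hop network without a Markov assumption, provided that the second link can carry everything the relay knows. Whenever the two centers compete, the region on the line is strictly larger than the region below it. If in addition one center's observation channel has no zero entry, it is strictly smaller than the region above it. We also find the region when the sum of the tolerances approaches one at any exponential speed.

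## I. Introduction

In the problem of Ahlswede and Csiszár [1], a decision center holds a sequence $Y^n$ and a rate-limited description of a sequence $X^n$, and tests whether the two are independent. Ahlswede and Csiszár found the best type-II error exponent and proved a strong converse: the exponent is the same for every type-I tolerance in $(0,1)$. Han and Kobayashi [2] gave an achievable exponent for the case in which the type-I error probability must also decay exponentially.

With two decision centers the tolerances do matter, because a description that suits one center may not suit the other. Tian and Chen [3] showed this for successive refinement. If $\varepsilon_1+\varepsilon_2<1$, the two acceptance events overlap with probability bounded away from zero, and the centers must share one description. If $\varepsilon_1+\varepsilon_2>1$, the transmitter can split its source space and devote each part to one center. The case of equality was left open [3, Sec. III.D]. For the more general Gray–Wyner network, Salehkalaibar, Wigger and Timo [4] found the region for vanishing tolerances. A strong converse covering $\varepsilon_1+\varepsilon_2<1$ is due to Hamad, Sarkiss and Wigger [5].

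Our starting point is the two-hop network of Salehkalaibar, Wigger and Wang [6], in which a relay and a receiver both make decisions. For a Markov source $X-Y-Z$, Cao, Zhou and Tan [7] proved one strong converse theorem on each side of the line, and again excluded the line itself. Under that Markov chain the two centers do not compete, and Hamad, Wigger and Sarkiss [8] later removed the restriction on the sum. Without the chain the centers can compete, and the two sides of the line then differ. We ask whether the line belongs to one of the two sides or has a region of its own.

In general it has a region of its own, which we determine for the Gray–Wyner network and for the two-hop network with a wide second link. On the line, splitting the source space usually fails by an exponentially small amount, because each center occasionally errs on its own part. This loss can be repaid by a rare event on which both centers accept. We show that a rate-exponent tuple is achievable exactly when the best exponent $G$ of such a gain is at most the best exponent $L$ of the loss, and we give single-letter formulas for both. In one two-hop example, with the receiver's exponent at its maximum, the relay's best exponent is $0$ below the line, between $0.17$ and $0.24$ nats on it, and about $0.368$ nats above it.

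The converse requires exact exponents for two events at once: a rare acceptance at one center and a rare rejection at the other. For the first, we condition on acceptance, as in Tyagi and Watanabe [9] and Takeuchi and Watanabe [10]. For the second, we use a dummy channel that depends on the message and the past source symbols. Wu and Watanabe [11] use such a channel for testing against dependence. To combine the two, we work with the *empirical* distribution of quantized one-step predictions of the source, rather than with an auxiliary random variable averaged over time. This rests on the calibration property of such predictions; see Dawid [12].

*Notation.* Alphabets are finite and logarithms are natural. We write $|a|^+=\max\{a,0\}$, and $h_{\rm b}$ and $D_{\rm b}$ for binary entropy and divergence. The conditional divergence is $D(Q_{Y|U}\|P|Q_U)=\sum_uQ_U(u)D(Q_{Y|u}\|P)$. We use the standard estimates for type classes [13, Ch. 2] without comment. Terms $o(n)$ and $o(1)$ are uniform over the sequences and types in question.

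## II. Problem Formulation and Existing Results

### A. Problem Formulation

A transmitter observes $X^n$, and center $j\in\{1,2\}$ observes $Y_j^n$. The hypotheses are
$$
\mathrm H_0:\ (X^n,Y_j^n)\sim P_X^nW_j^n,\qquad\qquad \mathrm H_1:\ (X^n,Y_j^n)\sim P_X^n\bar P_j^n,
$$
where $W_j$ is a channel from $\mathcal X$ to $\mathcal Y_j$. Throughout, $|\mathcal X|\ge2$, the distributions $P_X,\bar P_1,\bar P_2$ are strictly positive, and $\bar P_1$ equals the null marginal $P_{Y_1}$. We allow $\bar P_2\neq P_{Y_2}$ in order to include the two-hop network. The channels may have zero entries.

**Definition 1.** An $(n,N_0,N_1,N_2)$-code consists of a deterministic encoder $x^n\mapsto(m_0,m_1,m_2)$, with $m_l\in\{1,\dots,N_l\}$, and acceptance regions $\mathcal A_j(m_0,m_j)\subseteq\mathcal Y_j^n$ for $j=1,2$.

Write $\mathcal A_j(x^n)$ for the region used when the source sequence is $x^n$, and put
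$$
a_j(x^n):=W_j^n(\mathcal A_j(x^n)\mid x^n).
$$
With $X^n\sim P_X^n$, the type-I and type-II error probabilities at center $j$ are
$$
\alpha_j=1-\mathsf E[a_j(X^n)],\qquad \beta_j=\mathsf E[\bar P_j^n(\mathcal A_j(X^n))].
$$

**Definition 2.** A tuple $v=(R_0,R_1,R_2,E_1,E_2)\in\mathbb R_+^3\times\mathbb R^2$ is *achievable* for tolerances $(\varepsilon_{1,n},\varepsilon_{2,n})$ if, for every $\delta>0$ and all large $n$, some code satisfies
$$
N_l\le e^{n(R_l+\delta)},\qquad \beta_j\le e^{-n(E_j-\delta)},\qquad \alpha_j\le\varepsilon_{j,n}
$$
for $l=0,1,2$ and $j=1,2$. For constant tolerances, the set of achievable tuples is $\mathcal R(\varepsilon_1,\varepsilon_2)$.

Negative exponents are allowed for convenience only. The type-I constraints are imposed at each blocklength, as in [4], [8] and in the converse theorems of [7]. The version with $\limsup\alpha_j\le\varepsilon_j$ is treated in Section III-B.

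This model contains the following two problems.

- *Successive refinement* [3] is the case $R_1=0$, $W_1=W_2$, $\bar P_1=\bar P_2$.
- In the *two-hop network* [6], [7], the transmitter sends a message of rate $R$ to a relay that observes $Y^n$. The relay decides, and sends a message of rate $T$ to a receiver that observes $Z^n$ and also decides. The hypotheses are $P_{XYZ}^n$ and $P_X^nP_Y^nP_Z^n$. We call the second link *wide* if $T\ge R+\log|\mathcal Y|$.

The receiver's decision is always a function of the first message and $(Y^n,Z^n)$, and over a wide link every such function can be realized. Private messages of rate zero can be merged into the common message. Hence, for any $P_{XYZ}$ with positive marginals, the two-hop network with a wide second link is the case
$$
(R_0,R_1,R_2)=(R,0,0),\qquad Y_1=Y,\qquad Y_2=(Y,Z),\qquad \bar P_2=P_YP_Z. \tag{1}
$$

### B. Existing Results

Let $D_j=D(P_{Y_j}\|\bar P_j)$. Let $\mathcal R_<$ be the set of tuples for which some $Q_{U_0U_1U_2|X}$ gives, under $\mathrm H_0$,
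$$
R_0\ge I(U_0;X),\qquad R_j\ge I(U_j;X|U_0),\qquad E_j\le I(U_0U_j;Y_j)+D_j\qquad(j=1,2).
$$
Let $\mathcal R_>$ be the set of tuples with
$$
E_j\le E_j^*:=\max_{Q_{U|X}:\ I(U;X)\le R_0+R_j}I(U;Y_j)+D_j\qquad(j=1,2).
$$
For $D_2=0$, the set $\mathcal R_<$ is the region of [4], [5]. For successive refinement, $\mathcal R_<$ and $\mathcal R_>$ are the regions below and above the line [3]. Our proofs do not use these results.

We say that the centers *compete* at given rates if the exponent pair $(E_1^*,E_2^*)$ is not in $\mathcal R_<$ at those rates. In the two-hop network with $X-Y-Z$, a test channel that maximizes $I(U;Y)$ is best for both centers. The two regions of [7] therefore coincide, in agreement with [8].

## III. Main Results

### A. The case $\varepsilon_1+\varepsilon_2=1$

For a distribution $Q_{UX}$ and $s,R\ge0$, define
$$
B_j(Q_{UX},s):=\min_{Q_{Y_j|UX}}\big\{D(Q_{Y_j|U}\|\bar P_j|Q_U):\ D(Q_{Y_j|UX}\|W_j|Q_{UX})\le s\big\},
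$$
$$
\Theta_j(Q_X,R,s):=\max_{Q_{U|X}:\ I_Q(U;X)\le R}B_j(Q_{UX},s).
$$
Throughout the paper, $d$ abbreviates $D(Q_X\|P_X)$ for the distribution $Q_X$ at hand.

For $\theta\ge0$, the *loss region* $\mathcal L(\theta)$ consists of the tuples that satisfy both of the following.

- **(L1)** $E_j\le\Theta_j(P_X,R_0+R_j,\theta)$ for both $j=1$ and $j=2$.
- **(L2)** For every $Q_X$ with $d\le\theta$, at least one $j$ satisfies $E_j\le d+\Theta_j(Q_X,R_0+R_j,\theta-d)$.

The *gain region* $\mathcal G(\theta)$ consists of the tuples for which there are an ordering $(j,k)$ of the centers, a distribution $Q_{U_0U_1U_2XY_j}$ and a number $t\in[0,H(Q_X)]$ such that, with $s=D(Q_{Y_j|U_0U_jX}\|W_j|Q_{U_0U_jX})$,

- **(G1)** $d+t+s\le\theta$;
- **(G2)** $|I_Q(U_0;X)-R_0|^++|I_Q(U_1;X|U_0)-R_1|^++|I_Q(U_2;X|U_0)-R_2|^+\le t$;
- **(G3)** $E_j\le d+t+D(Q_{Y_j|U_0U_j}\|\bar P_j|Q_{U_0U_j})$;
- **(G4)** $E_k\le d+t+B_k(Q_{(U_0U_k)X},s)$.

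By Lemma 6 below, auxiliary alphabets of size $|\mathcal X|+6$ suffice. As $\theta$ increases, $\mathcal L(\theta)$ shrinks and $\mathcal G(\theta)$ grows. The definitions give
$$
\mathcal G(0)=\mathcal R_<\ \subseteq\ \mathcal R_>=\mathcal L(0).
$$
For $v\in\mathcal R_>$, put
$$
G(v):=\min\{\theta:v\in\mathcal G(\theta)\},\qquad L(v):=\sup\{\theta:v\in\mathcal L(\theta)\}\in[0,\infty].
$$

**Theorem 1.** *If $\varepsilon_1,\varepsilon_2\in(0,1)$ and $\varepsilon_1+\varepsilon_2=1$, then*
$$
\mathcal R(\varepsilon_1,\varepsilon_2)=\mathcal R_=:=\bigcup_{\theta\ge0}\big(\mathcal G(\theta)\cap\mathcal L(\theta)\big)=\{v\in\mathcal R_>:\ G(v)\le L(v)\}.
$$

Theorem 1 is a special case of Theorem 5 below. We make three remarks.

First, the region is the same at every point of the line. With $R_1=0$ and identical observations at the two centers, the theorem settles the case left open in [3].

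Second, the two families have direct meanings. A tuple in $\mathcal L(\theta)$ allows the transmitter to serve one center at a time, with a total failure probability of about $e^{-n\theta}$. On typical source sequences it must be able to serve either center, which is (L1). On other types it may choose the easier center, which is (L2). A tuple in $\mathcal G(\theta)$ allows it to select a fraction $e^{-nt}$ of one type class on which center $j$ accepts with probability about $e^{-ns}$, while center $k$ rejects with a smaller probability. The condition $t\le H(Q_X)$ says that the selected set is nonempty.

Third, $\Theta_j$ is an exponent of the Han–Kobayashi kind [2], while (G1)–(G3) resemble the strong converse exponent in [10]. Condition (G4) ties the two kinds of exponent together on the same source sequences.

The next result shows that $\mathcal R_=$ is in general a third region.

**Proposition 2.** *Fix rates at which the centers compete, and regard each region as a set of exponent pairs. Then $\mathcal R_<\subsetneq\mathcal R_=$. If $W_1$ or $W_2$ has no zero entry, then also $\mathcal R_=\subsetneq\mathcal R_>$.*

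The proof is in Appendix C. We now return to the two-hop network.

**Corollary 3.** *Consider the two-hop network with a wide second link, $|\mathcal X|\ge2$, and any $P_{XYZ}$ with positive marginals. Let $\varepsilon_1,\varepsilon_2\in(0,1)$. Under the identification (1), the region is $\mathcal R_<$, $\mathcal R_=$ or $\mathcal R_>$ according as $\varepsilon_1+\varepsilon_2$ is smaller than, equal to or larger than one. In $\mathcal G(\theta)$ one may take $U_1$ and $U_2$ constant, so that (G2) becomes $I_Q(U_0;X)\le R+t$.*

**Proposition 4.** *In the two-hop network, let $X=(X',X'')$ be a pair of independent uniform bits. Let $Y$ be the output of a binary symmetric channel with input $X'$ and crossover probability $0.1$, and let $Z=X''$. Let $R=\log2$ and $T\ge2\log2$, and require the largest possible receiver exponent, $E_2=\log2$. Then the largest relay exponent is*

- *zero if $\varepsilon_1+\varepsilon_2<1$;*
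- *between $0.17$ and $0.24$ if $\varepsilon_1+\varepsilon_2=1$;*
- *$\log2-h_{\rm b}(0.1)\approx0.368$ if $\varepsilon_1+\varepsilon_2>1$.*

Both statements are proved in Appendix D.

### B. The case of tolerances that vary with $n$

Let $\varepsilon_{j,n}\to\varepsilon_j\in(0,1)$ and put $\sigma_n=\varepsilon_{1,n}+\varepsilon_{2,n}-1$. Assume that the limits
$$
\gamma_+=\lim_{n\to\infty}-\frac1n\log|\sigma_n|^+,\qquad \gamma_-=\lim_{n\to\infty}-\frac1n\log|-\sigma_n|^+
$$
exist in $[0,\infty]$. At least one of them is infinite.

**Theorem 5.** *For such tolerances, $v$ is achievable if and only if $v\in\mathcal R_>$ and*
$$
\min\{G(v),\gamma_+\}\le\min\{L(v),\gamma_-\}. \tag{2}
$$

The converse is proved in Section IV and achievability in Appendix A.

Theorem 1 is the case $\sigma_n=0$. The case $\gamma_-=0$ gives $\mathcal R_<$, and the case $\gamma_+=0$ gives $\mathcal R_>$. These include constant tolerances below and above the line, and they show that the whole transition takes place in an exponentially narrow window. Since $G\le H(P_X)$ on $\mathcal R_>$ (Lemma 6), the region is $\mathcal R_=$ whenever $|\sigma_n|\le e^{-nH(P_X)}$. If one requires only $\limsup\alpha_j\le\varepsilon_j$, as in [7, Def. 2], then $\sigma_n=1/n$ is permitted on the line, and the region there is $\mathcal R_>$.

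## IV. Converse Proof of Theorem 5

We first prove two lemmas on empirical forecasts. We then apply them to a source truncated to part of a type class, which yields the loss and gain conditions. Finally, we compare the total loss of a code with its total gain.

The following properties are proved in Appendix B. Let $v_\delta$ denote $v$ with all rates raised by $\delta$ and both exponents lowered by $\delta$.

**Lemma 6.**

*(a) For a fixed alphabet $\mathcal U$, the function $B_j$ is jointly continuous. There is a function $\omega$, independent of $\mathcal U$, $Q$ and $s$, such that $\omega(\eta)\to0$ as $\eta\to0$ and $B_j(Q,s)\le B_j(Q,s+\eta)+\omega(\eta)$.*

*(b) Restricting the auxiliary alphabets to size $|\mathcal X|+6$ changes neither $\Theta_j$ nor $\mathcal G(\theta)$.*

*(c) $\Theta_j$ is jointly continuous. The sets $\{(v,\theta):v\in\mathcal G(\theta)\}$ and $\{(v,\theta):v\in\mathcal L(\theta)\}$ are closed. If $v\in\mathcal L(\theta)$ and both exponents are lowered by $\delta>0$, the new tuple lies in $\mathcal L(\theta+\kappa)$ for some $\kappa>0$.*

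*(d) If $v\in\mathcal R_>$, then $G(v)\le H(P_X)$. If also $G(v)>0$, then $G(v_\delta)<G(v)$ for every $\delta>0$.*

### A. Empirical Forecasts

Fix $\delta>0$ and a finite set $\mathcal S$. The open sets $\{p:p<e^\delta\pi\text{ pointwise}\}$, indexed by the positive distributions $\pi$ on $\mathcal S$, cover the simplex. By compactness there is a map $p\mapsto[p]$ into a finite set of distributions such that $p\le e^\delta[p]$.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration on a finite probability space. Let $S_i\in\mathcal S$ be $\mathcal F_i$-measurable, and let $p_i$ be its conditional law given $\mathcal F_{i-1}$. We call $U^n\in\mathcal U^n$ a *forecast* of $S^n$ if each $U_i$ is $\mathcal F_{i-1}$-measurable and
$$
p_i\le e^\delta\pi(\cdot|U_i)\qquad(i=1,\dots,n)
$$
for one non-random kernel $\pi$. For example, $U_i=[p_i]$ is a forecast, and it remains one if further $\mathcal F_{i-1}$-measurable components are appended. Below, $\delta$ and $\mathcal U$ are fixed while $n\to\infty$.

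**Lemma 7.** *Let $U^n$ be a forecast of $S^n$, let $\hat Q$ be the joint type of $(U^n,S^n)$, and let $\Pi=\prod_ip_i(S_i)$.*

*(a) With probability $1-o(1)$, we have $\big|H_{\hat Q}(S|U)+\frac1n\log\Pi\big|\le\delta$.*

*(b) Let $\bar P$ be a positive distribution on $\mathcal S$, and let $\mathcal A\subseteq\mathcal S^n$ be an $\mathcal F_0$-measurable set. Then*
$$
\Pr\Big\{S^n\in\mathcal A,\ \ -\tfrac1n\log\bar P^n(\mathcal A)>D(\hat Q_{S|U}\|\bar P|\hat Q_U)+2\delta\Big\}\le e^{-n\delta}.
$$

*Proof.* The conditional type maximizes the likelihood, so
$$
\Pi\le e^{n\delta}\prod_i\pi(S_i|U_i)\le e^{n\delta-nH_{\hat Q}(S|U)}. \tag{3}
$$
For any fixed kernel $K$, successive conditioning gives $\mathsf E[\prod_iK(S_i|U_i)/\Pi]\le1$. Apply Markov's inequality and take a union bound over the polynomially many conditional types $K$. This gives $e^{-nH_{\hat Q}(S|U)}\le e^{n\delta}\Pi$ with probability $1-o(1)$, which proves (a).

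Successive conditioning also gives $\mathsf E[1\{S^n=s^n\}/\Pi\mid\mathcal F_0]\le1$ for each $s^n$. Hence the variable that equals $\bar P^n(S^n)/(\bar P^n(\mathcal A)\Pi)$ on $\{S^n\in\mathcal A\}$, and zero elsewhere, has mean at most one. By (3),
$$
\bar P^n(S^n)/\Pi\ge e^{-n\delta-nD(\hat Q_{S|U}\|\bar P|\hat Q_U)}.
$$
So this variable exceeds $e^{n\delta}$ on the event in (b), and Markov's inequality applies. ∎

**Lemma 8.** *Along a sequence of blocklengths, let $U^n$ be a forecast of $\tilde X^n\in\mathcal X^n$, and let $\mathcal A\subseteq\mathcal Y_j^n$ be $\mathcal F_0$-measurable. Let $b\in\mathbb R$, $s\ge0$ and $c<1$. Suppose that on events $\mathcal E_n$ of probability $e^{-o(n)}$, the pair $(U^n,\tilde X^n)$ has a fixed type $Q^{(n)}\to Q_{UX}$ and*
$$
\bar P_j^n(\mathcal A)\le e^{-nb+o(n)},\qquad W_j^n(\mathcal A^{\rm c}|\tilde X^n)\le\min\{c,\ e^{-ns+o(n)}\}.
$$
*Then $b\le B_j(Q_{UX},s)+2\delta$.*

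*Proof.* If $s=0$, let $V=W_j$. Otherwise let $V$ be any kernel with $V(\cdot|u,x)\ll W_j(\cdot|x)$ for all $(u,x)$ and $D(V\|W_j|Q_{UX})<s$.

Using fresh independent randomness, draw $Y_i\sim V(\cdot|U_i,\tilde X_i)$, and adjoin $Y^i$ to $\mathcal F_i$. The sequence $Y^{i-1}$ is generated from $\mathcal F_{i-1}$-measurable variables, so the conditional law of $\tilde X_i$ given the enlarged past is still $p_i$. The conditional law of $Y_i$ is therefore at most $e^\delta\sum_x\pi(x|U_i)V(\cdot|U_i,x)$. Thus $U^n$ is a forecast of $Y^n$.

Condition on any outcome in $\mathcal E_n$. By Chebyshev's inequality, with probability $1-o(1)$ the type of $(U^n,\tilde X^n,Y^n)$ is within $n^{-1/4}$ of $Q^{(n)}V$. Call such a $Y^n$ typical. If $s>0$, a change of measure from $V$ to $W_j$ gives
$$
\Pr\{Y^n\text{ typical},\ Y^n\notin\mathcal A\}\le e^{nD(V\|W_j|Q_{UX})+o(n)}\,W_j^n(\mathcal A^{\rm c}|\tilde X^n)=o(1).
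$$
If $s=0$, the same probability is at most $c$.

Hence, with probability $e^{-o(n)}$, the event $\mathcal E_n$ occurs and $Y^n$ is a typical element of $\mathcal A$. This probability exceeds $e^{-n\delta}$ for large $n$. Lemma 7(b) now gives $b\le D(Q_{Y|U}\|\bar P_j|Q_U)+2\delta$, where $Q_{UXY}=Q_{UX}V$. For $s>0$, mixing with $W_j$ shows that the strict constraint on $V$ has the same infimum as the constraint defining $B_j$. ∎

### B. Construction of Truncated Distributions

Fix an achievable $v$. By a diagonal argument there are codes that meet the type-I constraints for all large $n$, with $N_l\le e^{nR_l+o(n)}$ and $\beta_j\le e^{-nE_j+o(n)}$. From now on we pass to subsequences of blocklengths freely.

A *layer* with parameters $(Q_X,t_0)$ is a sequence of nonempty sets $\mathcal C_n\subseteq\mathcal X^n$, each contained in one type class, whose types converge to $Q_X$ and whose sizes are $e^{n(H(Q_X)-t_0)+o(n)}$. Thus
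$$
0\le t_0\le H(Q_X),\qquad P_X^n(\mathcal C_n)=e^{-n(d+t_0)+o(n)}.
$$
Center $j$ is *$s$-reliable* on the layer if $1-a_j\le\min\{c,e^{-ns+o(n)}\}$ on $\mathcal C_n$ for some constant $c<1$.

Let $\tilde X^n$ be uniform on $\mathcal C_n$, and let $(M_0,M_1,M_2)$ be its messages. Denote their law by $\tilde P$. By Markov's inequality, with probability $1-o(1)$,
$$
\bar P_j^n(\mathcal A_j(\tilde X^n))\le\frac{n\beta_j}{P_X^n(\mathcal C_n)}\le e^{-n(E_j-d-t_0)+o(n)}\qquad(j=1,2). \tag{4}
$$
Define the random variables
$$
h_0=-\tfrac1n\log\tilde P(\tilde X^n|M_0),\qquad h_j=-\tfrac1n\log\tilde P(\tilde X^n|M_0,M_j).
$$
Since the messages are functions of $\tilde X^n$, we have $nh_0=\log|\mathcal C_n|+\log\tilde P(M_0)$ and $nh_j=nh_0+\log\tilde P(M_j|M_0)$. The events $\tilde P(M_0)<1/(nN_0)$ and $\tilde P(M_j|M_0)<1/(nN_j)$ each have probability at most $1/n$. So with probability $1-o(1)$,
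$$
-o(1)\le H(Q_X)-t_0-h_0\le R_0+o(1),\qquad 0\le h_0-h_j\le R_j+o(1). \tag{5}
$$

### C. Single-Letterization of the Loss and the Gain

**Lemma 9.** *If center $j$ is $s$-reliable on a layer with parameters $(Q_X,0)$, then $E_j\le d+\Theta_j(Q_X,R_0+R_j,s)$.*

*Proof.* Take $\mathcal F_i=\sigma(M_0,M_j,\tilde X^i)$ and $U_i=[p_i]$, so that $\Pi=e^{-nh_j}$. By Lemma 7(a) and (5), with probability $1-o(1)$ the joint type of $(U^n,\tilde X^n)$ has mutual information at most $R_0+R_j+\delta+o(1)$, and (4) holds.

There are polynomially many joint types. Hence one of them occurs together with these properties with probability $e^{-o(n)}$. Pass to a subsequence on which these types converge. Lemma 8 gives
$$
E_j-d\le\Theta_j(Q_X,R_0+R_j+\delta,s)+2\delta.
$$
Let $\delta\to0$ and use Lemma 6(c). ∎

**Lemma 10.** *Let $\{j,k\}=\{1,2\}$. Suppose that on a layer with parameters $(Q_X,t_0)$ we have $a_j=e^{-ns_0+o(n)}$ and center $k$ is $s_0$-reliable. Then $v\in\mathcal G(d+t_0+s_0)$.*

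*Proof.* We write the proof for $j=1$; the other case is identical. Extend $\tilde P$ by conditioning on acceptance at center 1:
$$
\tilde P(y^n|x^n)=\frac{W_1^n(y^n|x^n)\,1\{y^n\in\mathcal A_1(x^n)\}}{a_1(x^n)}.
$$
Call the output $\tilde Y^n$. Evaluating conditional laws at the realized values, define
$$
\begin{aligned}
U_{0,i}&=[\tilde P_{\tilde X_i|M_0\tilde X^{i-1}}], & U_{2,i}&=[\tilde P_{\tilde X_i|M_0M_2\tilde X^{i-1}}],\\
U_i'&=[\tilde P_{\tilde X_i|M_0M_1\tilde X^{i-1}}], & U_{1,i}&=\big(U_i',\ [\tilde P_{\tilde X_i\tilde Y_i|M_0M_1\tilde X^{i-1}\tilde Y^{i-1}}]\big).
\end{aligned}
$$
Let $\hat Q$ be the joint type of $(U_0^n,U_1^n,U_2^n,\tilde X^n,\tilde Y^n)$. Write $\hat H$ for its entropies, and put $\hat s=D(\hat Q_{Y|U_0U_1X}\|W_1|\hat Q_{U_0U_1X})$.

We apply Lemma 7(a) four times. In each row of the table, the filtration is generated by the stated messages and the past of the stated sequence.

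| Sequence | Messages | Forecast | $-\frac1n\log\Pi$ |
|---|---|---|---|
| $\tilde X^n$ | $M_0$ | $U_0^n$ | $h_0$ |
| $\tilde X^n$ | $M_0,M_2$ | $(U_0^n,U_2^n)$ | $h_2$ |
| $\tilde X^n$ | $M_0,M_1$ | $(U')^n$ | $h_1$ |
| $(\tilde X^n,\tilde Y^n)$ | $M_0,M_1$ | $(U_0^n,U_1^n)$ | $h_1+\hat H(Y\mid U_0U_1X)+\hat s-s_0+o(1)$ |

The last entry uses $-\frac1n\log W_1^n(\tilde Y^n|\tilde X^n)=\hat H(Y|U_0U_1X)+\hat s$. With probability $1-o(1)$ we obtain
$$
\begin{gathered}
|\hat H(X|U_0)-h_0|\le\delta,\qquad |\hat H(X|U_0U_2)-h_2|\le\delta,\qquad \hat H(X|U_0U_1)\le h_1+\delta,\\
|\hat H(X|U_0U_1)-(h_1+\hat s-s_0)|\le\delta+o(1).
\end{gathered} \tag{6}
$$
Summing over $x$ shows that the forecast in the last row is also a forecast of $\tilde Y^n$, for the same filtration. Since $\tilde Y^n\in\mathcal A_1(M_0,M_1)$ always, Lemma 7(b) and (4) give, with probability $1-o(1)$,
$$
E_1\le d+t_0+D(\hat Q_{Y|U_0U_1}\|\bar P_1|\hat Q_{U_0U_1})+2\delta+o(1). \tag{7}
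$$

Choose types $Q^{(n)}$ such that, with probability $e^{-o(n)}$, we have $\hat Q=Q^{(n)}$ and (4)–(7) all hold. Pass to a subsequence with $Q^{(n)}\to Q$. These types vanish wherever $W_1$ does, so $\hat s$ converges to $s:=D(Q_{Y|U_0U_1X}\|W_1|Q_{U_0U_1X})$. Put $\Delta=s_0-s$. Eliminating $h_0,h_1,h_2$ from (5) and (6) gives
$$
\begin{gathered}
I_Q(U_0;X)\le R_0+t_0+\delta,\qquad I_Q(U_1;X|U_0)\le R_1+\Delta+2\delta,\qquad I_Q(U_2;X|U_0)\le R_2+2\delta,\\
-2\delta\le\Delta\le H(Q_X)-t_0+\delta.
\end{gathered} \tag{8}
$$
The upper bound on $\Delta$ uses $\hat H(X|U_0U_1)\ge0$.

Now apply Lemma 8 to the second row of the table, on the same events. Since $s\le s_0+2\delta$, Lemma 6(a) gives
$$
E_2-d-t_0\le B_2(Q_{(U_0U_2)X},s_0)+2\delta\le B_2(Q_{(U_0U_2)X},s)+2\delta+\omega(2\delta). \tag{9}
$$

Finally, set $t=\min\{t_0+|\Delta|^+,\ H(Q_X)\}$. By the last line of (8),
$$
t\ge t_0+|\Delta-\delta|^+,\qquad t+s\le t_0+s_0+2\delta.
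$$
Hence (8) gives (G2) with all rates raised by $3\delta$. Inequalities (7) and (9) give (G3) and (G4) with the exponents lowered by $2\delta+\omega(2\delta)$. Condition (G1) holds with $\theta=d+t_0+s_0+2\delta$. Let $\delta\to0$ and use Lemma 6(b) and (c). ∎

### D. Comparison of the Loss and the Gain

Define two functions of $x^n$ and two numbers:
$$
\mu=\min\{a_1,a_2\},\qquad \nu=1-\max\{a_1,a_2\},\qquad g_n=\mathsf E[\mu\,1\{\nu\le2\mu\}],\qquad \ell_n=\mathsf E[\nu].
$$
Expectations and probabilities in this subsection refer to $P_X^n$. Pointwise,
$$
a_1+a_2-1=\mu-\nu\le\mu\,1\{\nu\le2\mu\}-\nu/2.
$$
The mean of the left side is $1-\alpha_1-\alpha_2\ge-\sigma_n$. Therefore
$$
\ell_n/2+|-\sigma_n|^+\le g_n+|\sigma_n|^+.
$$
Pass to a subsequence on which $-\frac1n\log g_n\to\theta_g$ and $-\frac1n\log\ell_n\to\theta_\ell$ in $[0,\infty]$. Then
$$
\min\{\theta_g,\gamma_+\}\le\min\{\theta_\ell,\gamma_-\}. \tag{10}
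$$

We use the following observation twice. Sets whose probability is bounded away from zero contain a layer with parameters $(P_X,0)$. Indeed, their intersection with some type class has probability $e^{-o(n)}$, which forces $d+t_0=0$.

*1) $v\in\mathcal R_>$.* By Markov's inequality, the set $\{1-a_j\le(1+\varepsilon_j)/2\}$ has probability bounded away from zero. Lemma 9 with $s=0$ gives $E_j\le E_j^*$.

*2) $G(v)\le\theta_g$.* Assume $\theta_g<\infty$. Sequences with $\mu<g_n/2$ contribute at most $g_n/2$ to $g_n$. Classify the other sequences with $\nu\le2\mu$ by their type, by an index $j$ with $a_j=\mu$, and by $\lceil-\log\mu\rceil$. There are polynomially many classes, so one class contributes $g_ne^{-o(n)}$.

Along a subsequence, these classes form a layer on which $a_j=e^{-ns_0+o(n)}$, with $d+t_0+s_0=\theta_g$. On this layer the other center satisfies $1-a_k=\nu\le2a_j$. Also $\nu\le2\mu\le2(1-\nu)$, so $\nu\le2/3$. Thus center $k$ is $s_0$-reliable, and Lemma 10 applies.

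*3) If $\theta_g>0$, then $L(v)\ge\theta_\ell$.* Fix $\theta$ with $0<\theta<\theta_\ell$. We have $\mathsf E[\mu]\le g_n+\ell_n/2\to0$ and
$$
1-\alpha_j\le\Pr\{1-a_j=\nu\}+\mathsf E[\mu].
$$
Moreover, $\Pr\{\nu>e^{-n\theta}\}\le e^{n\theta}\ell_n\to0$. So for each $j$, the set $\{1-a_j\le e^{-n\theta}\}$ has probability bounded away from zero. Lemma 9 gives (L1).

Next let $Q_X$ satisfy $d\le\theta$, and take types converging to $Q_X$. The average of $\nu$ over the type class is at most $\ell_ne^{nd+o(n)}$, which is below $\frac14e^{-n(\theta-d)}$ for large $n$. Hence $\nu\le\frac12e^{-n(\theta-d)}$ on at least half of the class. On at least half of those sequences, the same center attains $\max\{a_1,a_2\}$. Along a subsequence, that center is $(\theta-d)$-reliable on a layer with parameters $(Q_X,0)$. Lemma 9 gives (L2), so $v\in\mathcal L(\theta)$.

If $\theta_g=0$, then $G(v)=0$ by step 2, and (2) holds. Otherwise (2) follows from (10) and steps 2 and 3. ∎

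## V. Discussion and Future Work

The line $\varepsilon_1+\varepsilon_2=1$ cannot in general be added to the region on either side of it. Although both tolerances are constants, the region there depends on large deviations of the source and of the observation channels. Under the Markov chain of [7] the effect disappears, because the centers do not compete.

We have not treated the two-hop network with a non-Markov source and a narrow second link. There the relay's message is not a function of $X^n$ alone, so the decomposition in Section IV does not apply as it stands. Another open direction is the case of three or more centers. Splitting the source space among groups of centers then produces a polytope of tolerances, and one may ask which of its boundary points are achievable.

## Appendix

### A. Achievability Proof of Theorem 5

We use two standard constructions.

*Covering.* Fix an $n$-type $Q_{U_0UX}$ and a sequence $u_0^n$ of type $Q_{U_0}$. There is a list of $e^{nI_Q(U;X|U_0)+o(n)}$ sequences $u^n$ such that every $x^n$ having joint type $Q_{U_0X}$ with $u_0^n$ has joint type $Q_{U_0UX}$ with $u_0^n$ and some listed $u^n$. Indeed, a random element of the conditional type class covers a given $x^n$ with probability $e^{-nI_Q(U;X|U_0)-o(n)}$, and a union bound applies.

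Given a type $Q_{U_0U_1U_2X}$, apply this first without conditioning to obtain $u_0^n$, and then conditionally to obtain $u_1^n$ and $u_2^n$. Each $x^n$ of type $Q_X$ receives three indices, of rates $I_Q(U_0;X)$, $I_Q(U_1;X|U_0)$ and $I_Q(U_2;X|U_0)$ up to $o(1)$. We call this the *three-index covering*.

*The test of level $s$* (cf. [2]). Given $u^n$ and a type $Q_{UX}$, accept $y^n$ if there is an $\bar x^n$ such that the type $\hat Q$ of $(u^n,\bar x^n,y^n)$ has $\hat Q_{UX}=Q_{UX}$ and $D(\hat Q_{Y|UX}\|W_j|Q_{UX})\le s$. Whenever $(u^n,x^n)$ has type $Q_{UX}$, summing over types shows that the acceptance region $\mathcal A$ satisfies
$$
W_j^n(\mathcal A^{\rm c}|x^n)\le e^{-ns+o(n)},\qquad \bar P_j^n(\mathcal A)\le e^{-nB_j(Q_{UX},s)+o(n)}. \tag{11}
$$

In the codes below, the common message also carries the source type and the mode of operation, at a cost of $O(\log n)$ nats. Call a source sequence *typical* if its type has $d\le n^{-1/2}$. Typical sequences have total probability $1-o(1)$, and each has probability $e^{-nH(P_X)+o(n)}$.

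Let $v\in\mathcal R_>$ satisfy (2). If $G(v)=0$, then $v\in\mathcal R_<$. For each typical type, use the three-index covering for a joint type close to the distribution that witnesses this. Both centers use tests of a small level $\kappa>0$, and they reject on all other types. Both type-I errors vanish, and the exponents are within $\omega(\kappa)$ of the target. So $v$ is achievable.

Now let $G(v)>0$. Fix $\delta>0$, and put $v'=v_\delta$ and $\theta=\min\{G(v'),\gamma_+\}$. By (2) and Lemma 6(d),
$$
\theta\le L(v),\qquad \theta<H(P_X),\qquad \theta<\gamma_-. \tag{12}
$$
For the last inequality, note that $\gamma_-<\infty$ forces $\gamma_+=\infty$, and then $\theta=G(v')<G(v)\le\gamma_-$. By Lemma 6, we can choose $\kappa>0$ with $v'\in\mathcal L(\theta+\kappa)$ and $\omega(\kappa)\le\delta$. Below, $R_l$ and $E_j$ denote the coordinates of $v'$.

*1) The gain.* Let $(j,k,Q,t)$ witness $v'\in\mathcal G(G(v'))$. Take types $Q^{(n)}\to Q$ supported within the support of $Q$, and apply the three-index covering. Cut the range of index $l$ into blocks of length at most $\lceil e^{nR_l}\rceil$, using as few blocks as possible. By (G2), there are at most $e^{nt+o(n)}$ triples of blocks.

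Since $t\le H(Q_X)$, there is a nonempty set $\mathcal C_n$ of $e^{n(H(Q_X)-t)+o(n)}$ source sequences whose indices all lie in one triple of blocks. Its probability is $e^{-n(d+t)+o(n)}$. This probability also tends to zero, because a single type class has probability $O(n^{-1/2})$.

On $\mathcal C_n$, the transmitter sends the three positions within the blocks. Center $j$ accepts if $(u_0^n,u_j^n,y_j^n)$ has type $Q^{(n)}_{U_0U_jY_j}$. Center $k$ uses the test of level $s+\kappa$ with $u^n=(u_0^n,u_k^n)$. Then $a_j\ge e^{-ns-o(n)}$ and $1-a_k\le e^{-n(s+\kappa)+o(n)}$ on $\mathcal C_n$. So $\mathcal C_n$ contributes at least $e^{-nG(v')-o(n)}$ to $\mathsf E[a_1+a_2-1]$. By (G3), (G4) and (11), it contributes at most $e^{-n(E_l-\delta)+o(n)}$ to $\beta_l$ for $l=1,2$.

*2) The loss.* Consider a sequence outside $\mathcal C_n$, of type $Q_X$. If $d>\theta+\kappa$, both centers reject. Otherwise the transmitter *serves* one center $l$, as follows. It takes a maximizer for $\Theta_l(Q_X,R_0+R_l,\theta+\kappa-d)$, rounds it to a joint type with marginal $Q_X$, and splits the covering index between $m_0$ and $m_l$. Center $l$ uses the test of level $\theta+\kappa-d$, and the other center rejects. By uniform continuity, rounding changes rates and exponents by $o(1)$.

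For an atypical type, choose $l$ according to (L2). For typical sequences, (L1) and the continuity of $\Theta_l$ permit either center, and the choice can be made separately for each sequence. For all such choices, the complement of $\mathcal C_n$ contributes at most $e^{-nE_l+o(n)}$ to $\beta_l$, and at least $-e^{-n(\theta+\kappa)+o(n)}$ to $\mathsf E[a_1+a_2-1]$.

*3) Meeting both tolerances.* Begin by serving center 2 on every typical sequence outside $\mathcal C_n$. Switch these sequences to center 1, one at a time. Then $\alpha_1$ falls from $1-o(1)$ to $o(1)$ in steps of at most $e^{-nH(P_X)+o(n)}$. Stop as soon as $\alpha_1\le\varepsilon_{1,n}$. At that point
$$
\begin{aligned}
\varepsilon_{2,n}-\alpha_2&=\sigma_n+(1-\alpha_1-\alpha_2)-(\varepsilon_{1,n}-\alpha_1)\\
&\ge|\sigma_n|^++e^{-nG(v')-o(n)}-|-\sigma_n|^+-e^{-n(\theta+\kappa)+o(n)}-e^{-nH(P_X)+o(n)}.
\end{aligned}
$$
The first two terms sum to at least $e^{-n\theta-o(n)}$. By (12), each subtracted term has a strictly larger exponent. Hence $\alpha_2\le\varepsilon_{2,n}$ for all large $n$. As $\delta$ was arbitrary, $v$ is achievable. ∎

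### B. Proof of Lemma 6

*(a)* In the definition of $B_j$ we may restrict to the compact set of kernels $V$ with $V(\cdot|u,x)\ll W_j(\cdot|x)$ for all $(u,x)$. On this set both divergences are continuous in $(Q,V)$, so $B_j$ is lower semicontinuous. If $s>0$, mixing an optimal kernel with $W_j$ makes it strictly feasible. If $s=0$, the kernel $W_j$ is optimal, and it is always feasible. This gives upper semicontinuity.

The function $B_j(Q,\cdot)$ is convex and nonincreasing, so
$$
B_j(Q,s)-B_j(Q,s+\eta)\le B_j(Q,0)-B_j(Q,\eta).
$$
Suppose $D(V\|W_j|Q)\le\eta$. By Pinsker's and Jensen's inequalities, the laws of $Y_j$ given $U$ under $V$ and under $W_j$ are at average $\ell_1$ distance at most $\sqrt{2\eta}$. Let $\psi$ be a nondecreasing concave modulus of continuity for both $D(\cdot\|\bar P_1)$ and $D(\cdot\|\bar P_2)$. Then $\omega(\eta)=\psi(\sqrt{2\eta})$ has the required property.

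*(b)* Fix $Q_{UX}$ and $s$. There is a function $\phi$ such that
$$
B_j(Q'_{UX},s)\ge\sum_uQ'_U(u)\,\phi(Q'_{X|u})\quad\text{for all }Q',\qquad\text{with equality at }Q'=Q.
$$
For $s=0$, take $\phi(p)=D(pW_j\|\bar P_j)$, where $pW_j$ denotes the output distribution. For $s>0$, Slater's condition gives an optimal Lagrange multiplier $\rho\ge0$, and we take
$$
\phi(p)=\min_V\{D(pV\|\bar P_j)+\rho D(V\|W_j|p)\}-\rho s.
$$
Thus reweighting the values of $U$ while preserving the mean of $\phi$ cannot decrease $B_j$. For $\Theta_j$, apply Carathéodory's theorem to preserve $Q_X$, $H(X|U)$ and this mean.

For $\mathcal G(\theta)$, first reweight $U_0$. Preserve $Q_X$ and six further averages: $H(X|U_0)$, $H(X|U_0U_1)$, $H(X|U_0U_2)$, $s$, the divergence in (G3), and the mean of $\phi(Q_{X|U_0U_k})$ associated with (G4). This needs at most $|\mathcal X|+6$ values. Then, for each $u_0$, reweight $U_j$ and $U_k$ separately, preserving $Q_{X|u_0}$ and the corresponding contributions to these averages. Only the marginals $Q_{U_0U_jXY_j}$ and $Q_{U_0U_kX}$ enter (G1)–(G4), and they can be joined by conditional independence given $(U_0,X)$.

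*(c)* By (a), (b) and compactness, $\Theta_j$ is upper semicontinuous and $\{(v,\theta):v\in\mathcal G(\theta)\}$ is closed. If a maximizer for $\Theta_j$ has $I(U;X)>0$, mixing it with a constant kernel makes the rate constraint strict. If it has $I(U;X)=0$, it can be replaced by a constant kernel, which is always feasible. So $\Theta_j$ is also lower semicontinuous.

Let $\Lambda(v,\theta)$ be the smaller of
$$
\min_j\{\Theta_j(P_X,R_0+R_j,\theta)-E_j\}\qquad\text{and}\qquad \min_{Q_X:\,d\le\theta}\ \max_j\{d+\Theta_j(Q_X,R_0+R_j,\theta-d)-E_j\}.
$$
Then $\mathcal L(\theta)=\{v:\Lambda(v,\theta)\ge0\}$. Mixing with $P_X$ shows that the compact set $\{Q_X:d\le\theta\}$ varies continuously with $\theta$. Hence $\Lambda$ is continuous. Lowering both exponents by $\delta$ raises $\Lambda$ by $\delta$. The remaining claims follow.

*(d)* Since $\bar P_1=P_{Y_1}$, we have $E_1\le I(X;Y_1)\le H(P_X)$. Also $E_2\le I(X;Y_2)+D_2$. Take $j=1$, $Q_{XY_1}=P_XW_1$, constant $U_0$ and $U_1$, $U_2=X$, and $t=H(P_X)$. This shows that $v\in\mathcal G(H(P_X))$.

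Let $(j,k,Q,t)$ attain $G(v)>0$. Put
$$
Q^\circ=P_XQ_{U_0U_1U_2|X}W_j,\qquad Q^\lambda=(1-\lambda)Q+\lambda Q^\circ,\qquad t^\lambda=(1-\lambda)t.
$$
Concavity of entropy gives $t^\lambda\le H(Q_X^\lambda)$. The kernel from $X$ to the auxiliaries does not depend on $\lambda$. So the value of $d+s$ at $Q^\lambda$ is $D(Q^\lambda_{U_0U_jXY_j}\|Q^\circ_{U_0U_jXY_j})$. By convexity, (G1) holds at $(Q^\lambda,t^\lambda)$ with $\theta=(1-\lambda)G(v)$. By continuity, (G2)–(G4) hold for $v_\delta$ when $\lambda>0$ is small. ∎

### C. Proof of Proposition 2

The pairs $(E_1^*,0)$ and $(0,E_2^*)$ lie in $\mathcal R_<$. To see this, let $U_j$ attain $E_j^*$, let $U_0$ be an erased copy of $U_j$ with $I(U_0;X)=\min\{R_0,I(U_j;X)\}$, and let the remaining auxiliary be constant. Since the centers compete, it follows that $E_1^*,E_2^*>0$.

Let $v(\tau)$ have the given rates and the exponents $(E_1^*-\tau,E_2^*-\tau)$. The set $\mathcal R_<$ is closed and does not contain $v(0)$. Hence
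$$
0<\tau^*:=\min\{\tau:v(\tau)\in\mathcal R_<\}\le\min\{E_1^*,E_2^*\}.
$$
By Lemma 6(c), $v(\tau^*/2)\in\mathcal L(\kappa)$ for some $\kappa>0$. Put $t=\min\{\kappa,\tau^*/2,H(P_X)\}$. Then $v(\tau^*-t)\in\mathcal L(t)$. The distribution witnessing $v(\tau^*)\in\mathcal G(0)$, used with this $t$, shows that $v(\tau^*-t)\in\mathcal G(t)$. So $v(\tau^*-t)$ lies in $\mathcal R_=$ but not in $\mathcal R_<$.

Now suppose that $W_j$ has no zero entry, and let $\theta>0$. For a small $\lambda>0$, the kernel $V=(1-\lambda)W_j+\lambda\bar P_j$ satisfies $D(V(\cdot|x)\|W_j(\cdot|x))\le\theta$ for every $x$. By convexity,
$$
\Theta_j(P_X,R_0+R_j,\theta)\le(1-\lambda)E_j^*<E_j^*.
$$
Therefore $L(v(0))=0<G(v(0))$, and $v(0)$ lies in $\mathcal R_>$ but not in $\mathcal R_=$. ∎

### D. Proofs of Corollary 3 and Proposition 4

*Corollary 3.* The three regions follow from (1) and Theorem 5. Given a witness for $\mathcal G(\theta)$, make $U_k$ conditionally independent of $(U_j,Y_j)$ given $(U_0,X)$, and put $U=(U_0,U_1,U_2)$. Then
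$$
I(U;X)\le I(U_0;X)+I(U_1;X|U_0)+I(U_2;X|U_0)\le R+t.
$$
The value of $s$ is unchanged, and by convexity the divergence in (G3) does not decrease. Neither does $B_k$: averaging a kernel $Q_{Y_k|UX}$ over $U_j$, given $(U_0,U_k,X)$, cannot increase either divergence in its definition. So $U$ alone is a witness. ∎

*Proposition 4.* Put $C=\log2-h_{\rm b}(0.1)$. The choices $U=X'$ and $U=X''$, together with data processing, give $E_1^*=C$ and $E_2^*=\log2$. This settles the case above the line. Fix $E_2=\log2$.

*1) The loss region.* With $U=X''$, every feasible dummy channel has $Z=U$. So $\Theta_2(Q_X,\log2,s)\ge\log2$ for all $Q_X$ and $s$, and only (L1) for the relay is active. For $q\in[0.1,0.5]$,
$$
\Theta_1\big(P_X,\log2,D_{\rm b}(q\|0.1)\big)=\log2-h_{\rm b}(q). \tag{13}
$$
For the upper bound, use a binary symmetric dummy channel with input $X'$ and crossover probability $q$. For the lower bound, take $U=X'$. Data processing shows that every feasible channel has $\Pr\{Y\ne X'\}\le q$, and Fano's inequality applies.

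*2) The lower bound.* Take $Q_X=P_X$, $j=1$ and $s=0$. Let $U$ reveal $X'$ with probability $\lambda$ and, independently, $X''$ with probability $\lambda'$, where
$$
\lambda=0.322,\qquad t=\tfrac12\lambda h_{\rm b}(0.1),\qquad \lambda'=1-\lambda+t/\log2.
$$
Then
$$
I(U;X)=\log2+t,\qquad t+I(U;YZ)=\log2,\qquad t+I(U;Y)=t+\lambda C>0.17.
$$
So the tuple with $E_1=0.17$ lies in $\mathcal G(t)$. We have $t<0.0524<D_{\rm b}(0.21\|0.1)$ and $\log2-h_{\rm b}(0.21)>0.179$. By (13), the tuple also lies in $\mathcal L(t)$.

*3) The upper bounds.* We show that membership of $\mathcal G(\theta)$ forces $E_1\le9\theta$. Bonami's hypercontractive inequality [14], in its divergence form [15] and for correlation $0.8$, states that every $Q_{X'Y}$ satisfies
$$
D(Q_{X'}\|P_{X'})+D(Q_Y\|P_Y)\le1.8\,D(Q_{X'Y}\|P_{X'Y}).
$$
Take a witness with a single auxiliary $U$. Put $\tau=d+t$ and $r=\log2-H(X'|U)$. Condition (G2) gives $H(X|U)\ge\log2-\tau$, so $H(X''|UX')\ge r-\tau$.

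For any kernel $Q_{Y|UX}$, put $s'=D(Q_{Y|UX'}\|P_{Y|X'}|Q_{UX'})$. Applying the inequality above for each value of $U$ gives
$$
\log2-H(Y|U)\le0.8\,r+1.8\,s'. \tag{14}
$$
In (G4), bound $B_k$ by its value at the true channel. Then for each center $l$ there is a kernel, at conditional divergence $s_l\le s$ from $W_l$, with $E_l\le\tau+D(Q_{Y_l|U}\|\bar P_l|Q_U)$. For the relay, (14) yields
$$
E_1\le\tau+0.8\,r+1.8\,s.
$$
For the receiver's kernel we have $Z=X''$ and $s_2=s'+I(X'';Y|UX')$. Also
$$
H(X''|UY)\ge H(X''|UX'Y)\ge r-\tau-I(X'';Y|UX').
$$
Substituting this and (14) into $\log2\le\tau+2\log2-H(Y|U)-H(X''|UY)$ gives $0.2\,r\le2\tau+1.8\,s$. Hence $E_1\le9(\tau+s)\le9\theta$.

Taking $\theta=0$ settles the case below the line. On the line, if $\theta\le D_{\rm b}(0.17\|0.1)<0.024$, then $E_1\le9\theta<0.24$. Otherwise (13) gives $E_1\le\log2-h_{\rm b}(0.17)<0.24$. ∎
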